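# A steering method that matches the best penalty weights for nonlinear optimization under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filter methods were introduced because penalty methods depend on weights that are hard to choose. We determine how many evaluations it costs not to know the weights, for nonconvex problems with $m$ inequality constraints and Lipschitz continuous gradients. A weight vector is called admissible if it makes the $\ell_1$ penalty function exact, in the sense of a local error bound, for the given constraints and for the relaxations that connect them to the starting point.

We present a method that is given no weights, yet locates an $\epsilon$-KKT point in $O(L_w\Delta_w\epsilon^{-2}+mB^6)$ evaluations, simultaneously for every admissible $w$. Here $L_w$ and $\Delta_w$ are the curvature and initial gap of the penalty function. The input $B$ is a crude bound on the logarithms of the problem constants and weights. Thus the best weights in hindsight are matched at an additive cost. Neither the first term nor the linear dependence on $m$ can be removed. If the start is infeasible and exactness is assumed only for the unrelaxed constraints, every method needs $2^{\Omega(m)}$ evaluations in the worst case.

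## 1 Introduction

Our subject is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge 0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives and need not be convex. Equalities may be entered as pairs of inequalities. Write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. We call $\bar x$ an *$\epsilon$-KKT point* if some $y$ satisfies

$$\|g(\bar x)-J(\bar x)^Ty\|\le\epsilon\quad\text{and}\quad\min[c(\bar x),y]=0.\tag{1.2}$$

Such a point is exactly feasible and exactly complementary. Our aim is to locate one to high accuracy.

A standard approach is to reduce an exact penalty function

$$\phi_w(x)=f(x)+\sum_{i=1}^m w_i\max(-c_i(x),0).\tag{1.3}$$

If the linearized model of $\phi_w$ has error at most $\frac12L\|s\|^2$ for a step $s$, an approximate stationary point of $\phi_w$ is found in $O(L\Delta\epsilon^{-2})$ evaluations, where $\Delta$ is the initial gap [4, 9]. Small weights may destroy exactness, while large weights inflate $L$. Steering rules [1, 2] adjust a common multiple of the weights, and Powell [17] lets each weight follow a multiplier estimate. Neither rule is known to compete with the best weight vector.

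Filters [11] and flexible penalty functions [6] were designed to weaken the dependence on weights. Gould, Loh and Robinson [12] observe that provably convergent filter methods still couple the objective to the constraint violation. Their own method combines a steering step with a convex predictor step, and avoids a restoration phase by reverting to a penalty function. This raises a basic question: *can a method that is told no weights do as well as a penalty method that is told the best ones?*

Existing complexity results do not answer it. Bounds of order $\epsilon^{-2}$ are known for exact penalty methods [4], for sequential quadratic programming [7, 10], and recently for a barrier framework [14]. Their constants depend on how the constraints are scaled.

We prove three results.

1. Given the crude bound $B$ of Assumption 2.1, one method matches the penalty bound for every admissible weight vector (Definition 2.2), up to an absolute factor and an additive $O(mB^6)$ (Theorem 4.1). From a feasible start, admissibility requires only a local error bound, so the constraint gradients may be dependent.
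2. From a feasible start, the same holds for matrix weights that mix the constraints, with additive term $O(m^2B^5)$ (Theorem 4.4).
3. An additive term of order $m$ is necessary. If nothing connects an infeasible start to the feasible set, the cost of not knowing the weights is exponential in $m$ (Theorem 5.1).

The method rests on the fact that good weights form a convex set. The difficulty is to separate a bad weight vector from that set. When a step stalls at an infeasible point, some weight may be too small or another may be too large, and the data at that point do not say which. We show that a bisection between the stalled point and a nearly feasible point always produces a separating hyperplane.

The other ingredients are borrowed. The steering and predictor steps are adapted from [1, 12], and the weights are updated by the centre-of-gravity method [16]. The closest idea that we know is due to Kunstner, Portella, Schmidt and Harvey [15]. They use cutting planes to search for coordinate step sizes in unconstrained convex problems, at a multiplicative loss of order $\sqrt n$. For nonlinear equations with nonsingular Jacobians, independence of scaling is the theme of affine covariant Newton theory [8].

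Section 2 describes the method and Section 3 shows that it is well posed. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes.

## 2 A method that learns its weights

Throughout, $m\ge1$, $\|\cdot\|$ is the Euclidean norm, $[y]^-=\max(-y,0)$, and vector inequalities hold componentwise. Constants hidden in $O(\cdot)$ are absolute. One *evaluation* returns $f,c,g,J$ at one point, and convex subproblems are solved exactly. The linearization error of a function $h$ is

$$R_h(x,x')=h(x')-h(x)-h'(x)(x'-x).$$

Given the starting point $x_0$ and $s\in[0,1]$, put

$$d=[c(x_0)]^-,\qquad \Omega_s=\{x:c(x)+sd\ge0\},\qquad v_w(x;s)=w^T[c(x)+sd]^-.$$

Thus $\Omega_0$ is the feasible set and $x_0\in\Omega_1$. If $x_0$ is feasible, all the sets $\Omega_s$ coincide. Let $f_{\rm low}=\inf_{\Omega_1}f$.

**Assumption 2.1** *The method is given $\epsilon>0$ and an integer $B\ge10$ such that, for all $x,x'$ and $i$,*

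$$m+1\le2^B,\qquad |R_f(x,x')|\le2^B\epsilon\|x'-x\|^2,\qquad |R_{c_i}(x,x')|\le2^B\|x'-x\|^2,\tag{2.1}$$

*and such that $\|d\|_\infty\le2^B$ and $f(x_0)-f_{\rm low}\le2^B\epsilon$.*

**Definition 2.2 (admissible pair)** *A pair $(w,L)$ with $0\le w\le2^B\epsilon$ is admissible if*

$$|R_f(x,x')|+\sum_iw_i|R_{c_i}(x,x')|\le\tfrac12L\|x'-x\|^2\quad\text{for all }x,x',\tag{2.2}$$

*and if, whenever $s\in[0,1]$ and $c(x)+sd\ge-2^{-B}$, some $\bar x\in\Omega_s$ satisfies*

$$f(\bar x)\le f(x)+v_w(x;s)\quad\text{and}\quad\epsilon\|\bar x-x\|\le v_w(x;s).\tag{2.3}$$

Condition (2.3) combines exactness with an error bound, and is required only for very small violations. Suppose, for instance, that $\{x:c(x)+d\ge-1\}$ is bounded and that the Mangasarian–Fromovitz condition holds throughout each $\Omega_s$. Then Robinson's stability theorem [18] and compactness give an admissible pair for large $B$.

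Rescaling the constraints by factors in $[2^{-b},2^b]$ preserves admissibility with the same $L$ and $\phi_w$, once $B$ is replaced by $B+b$.

The choice of weights can change $L$ by an arbitrary factor. Consider minimizing $f_0(x_1)+x_2$ subject to $x_2\ge0$ and $x_2+Kx_2^2\ge0$, with $K>0$, $\epsilon\le1$ and a feasible start. Suppose that $f_0$ attains its minimum and that $f_0'$ is 1-Lipschitz. For large $B$, the weights $(1,0)$ are admissible with $L=1$. Equal weights must be at least $\frac12$ by (2.3), which forces $L\ge K$. The two constraint gradients agree on the boundary of the feasible set, so normalizing them does not help.

### 2.1 The lifted problem

We treat the objective as one more constraint. For $z=(x,\theta)$ define

$$C(z)=\big(\theta-f(x)/\epsilon,\ c(x)\big)\in\mathbb R^M,\qquad Z=\{z:C(z)\ge0\},\qquad \nu(z)=\|[C(z)]^-\|_\infty,$$

where $M=m+1$. Let $\theta(z)$ be the last coordinate of $z$, and $e$ the corresponding unit vector. We call $z$ *nearly feasible* if $\nu(z)\le2^{-20B}$.

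Trial weights $u$ lie in the box $U_0=[2^{-3B},2^{B+2}]^M$. With $\|h\|_u=\sum_iu_i|h_i|$, the violation and its convex model are

$$V_u(z)=\min_{h\ge0}\|C(z)-h\|_u,\qquad \ell_u(z';z)=\min_{h\ge0}\|C(z)+C'(z)(z'-z)-h\|_u.$$

We omit the subscript for the current weights. Since $2^{-3B}\|h\|_\infty\le\|h\|_u\le2^{3B}\|h\|_\infty$ on $U_0$, we have

$$2^{-3B}\nu(z)\le V_u(z)\le2^{3B}\nu(z),\tag{2.4}$$

$$|V_u(z')-\ell_u(z';z)|\le\|R_C(z,z')\|_u\le2^{4B}\|z'-z\|^2.\tag{2.5}$$

The method also holds a curvature estimate $\chi$. We set

$$\rho=\frac1{256\chi},\qquad\kappa(t)=t\sqrt{t/\rho},\qquad\psi(t)=t+\kappa(t),\qquad\Phi(z)=\theta(z)+8V(z).$$

For $0\le t\le\rho$,

$$\kappa(t)\le t,\qquad\chi t^2\le\kappa(t)/256,\qquad1\le\psi'(t)\le5/2.\tag{2.6}$$

### 2.2 The steering step

At a point $z$ with $t=V(z)\le\rho$, the steering point $z^s$ solves

$$\underset{z'}{\text{minimize}}\ \ell(z';z)\quad\text{subject to}\quad\|z'-z\|\le t+\tfrac78\kappa(t).\tag{2.7}$$

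We say that $z$ is *blocked* if the optimal value exceeds $\kappa(t)/32$. A blocked point has $t>0$.

To *restore* from $z$ is to take steering steps until the current point is nearly feasible (success) or, failing that, blocked (failure). These steps do not ignore the objective, because it is part of $C$.

### 2.3 The predictor step

Given a target $a$, the predictor point $P(z;a)$ is the minimizer over $z'$ of the 1-strongly convex function

$$Q(z';z,a)=\tfrac12\|z'-a\|^2+8\rho\,\ell(z';z).\tag{2.8}$$

This is equivalent to a convex quadratic program that is always feasible.

### 2.4 Updating the weights

The method works in *rounds*, during which $u$ and $\chi$ are fixed. A round is interrupted as soon as either of the following events occurs. Each yields a *cut*, which is a half-space with $u$ on its boundary.

**Curvature cut.** Two points $z,z'$ of the round satisfy $\|h\|_u>\chi\|z'-z\|^2$, where $h=R_C(z,z')$. The cut is $\{u':\|h\|_{u'}\le\|h\|_u\}$. After each evaluation, all ordered pairs of evaluated points of the round, including its starting point, are tested.

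**Exactness cut.** A blocked point $q$ has $V(q)\le2^{-10B}$. Choose $h\le C(q)$ with $\|h\|_u=V(q)$. The cut is $\{u':\|h\|_{u'}\ge\|h\|_u\}$.

A blocked point with a larger violation gives no cut directly. It is handled as follows.

**Bisection.** Given a nearly feasible point $b$ and a blocked point $q$, restore from $\frac12(b+q)$. The final point replaces $b$ after a success and replaces $q$ after a failure. Repeat until a cut is found.

### 2.5 The algorithm

Algorithm 1 starts from a nearly feasible point. It maintains a nearly feasible *anchor* $p$ and a convex set $U$ of weights that have not been refuted.

> **Algorithm 1.** Input $\epsilon$, $B$ and $x_0$ with $c(x_0)\ge-2^{-20B}$. Set $p=(x_0,f(x_0)/\epsilon)$, $\chi=2^{-B}$ and $U=U_0$. Repeat the following round.
>
> 1. Let $u$ be the centroid of $U$, and set $z_0=p$.
> 2. For $k=0,\dots,B-1$, compute $z_k^s$, set $a=z_k^s-\rho e$, and compute $z_{k+1}=P(z_k^s;a)$. As soon as $\|z_{k+1}-z_k^s\|<\rho/8$, go to Step 4.
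> 3. Restore from $z_B$. On success, replace $p$ by the final point and end the round, which is called *successful*.
> 4. Set $\hat z_0=z_k^s$ and $\hat z_{j+1}=P(\hat z_j;a)$ for $j=0,\dots,9B$. If $\hat z:=\hat z_{9B}$ is not blocked, return its $x$-part $\hat x$.
> 5. Come here as soon as a blocked point is met in Step 2, 3 or 4. Form the *chain* $z_0,z_0^s,z_1,z_1^s,\dots$, ending respectively with the blocked $z_k$, with $z_B$, or with $z_k^s,\hat z$. Restore from its members in order until the first failure, reusing any restoration already made. Bisect between the final points of the last success and that failure.
>
> When a cut interrupts a round, intersect $U$ with it and keep $p$. After $7BM$ cuts with the same $\chi$, double $\chi$ and reset $U=U_0$.

For an arbitrary start we use the elastic problem

$$\underset{x,\,r}{\text{minimize}}\ f(x)+4\epsilon r\quad\text{subject to}\quad c(x)+(r/A)d\ge0,\quad r\ge0,\quad A-r\ge0,\tag{2.9}$$

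for which $(x_0,A)$ is feasible.

> **Algorithm 2.** Input $\epsilon$, $B$ and $x_0$.
>
> 1. For $A=2^{-4B},2^{1-4B},\dots$, apply Algorithm 1 to (2.9) from $(x_0,A)$, with $100B$ in place of $B$. Abandon the run if $\theta(p)$ falls more than $8A$ below its initial value. Leave the loop when a run returns $(\hat x,\hat r)$ with $c(\hat x)\ge-2^{-80B}$.
> 2. Apply Algorithm 1 to (1.1) from $\hat x$, with $4B$ in place of $B$, and return its output.

## 3 Well-posedness

This section and Section 4.1 concern Algorithm 1 under the following assumption.

**Assumption 3.1** *The bounds (2.1) hold with $B\ge10$, and $c(x_0)\ge-2^{-20B}$. Some pair $(w,L)$ satisfies Definition 2.2, with (2.3) required only for $s=0$.*

By (2.1), inequality (2.2) always holds with $2^{3B+2}\epsilon$ in place of $L$. We may therefore suppose that $L\le2^{3B+2}\epsilon$. Put

$$\chi_*=L/\epsilon+2^{1-B},$$

so that $2\chi_*\le2^{4B}$. We first exhibit a set of good weights with positive volume.

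**Lemma 3.2** *There is a cube $U_*\subset U_0$ of side $2^{-3B}$ such that every $u'\in U_*$ satisfies*

$$\|R_C(z,z')\|_{u'}\le\chi_*\|z'-z\|^2\quad\text{for all }z,z',\tag{3.1}$$

$$\operatorname{dist}(z,Z)\le V_{u'}(z)\quad\text{whenever }\nu(z)\le2^{-B}.\tag{3.2}$$

**Proof.** Let $u_*=(1,2w/\epsilon)$ and $U_*=u_*+[2^{-3B},2^{1-3B}]^M$. By (2.2), the contribution of $u_*$ to the left side of (3.1) is at most $(L/\epsilon)\|z'-z\|^2$. By (2.1), that of $u'-u_*$ is at most $2^{1-B}\|z'-z\|^2$.

For (3.2), let $z=(x,\theta)$ and take $\bar x$ from (2.3). The point $(\bar x,\max\{\theta,f(\bar x)/\epsilon\})$ lies in $Z$. Its distance from $z$ is at most

$$[\theta-f(x)/\epsilon]^-+2v_w(x;0)/\epsilon\le V_{u'}(z).\qquad\square$$

In the next five lemmas we fix a round with $2^{-B}\le\chi\le2^{4B}$, so that

$$2^{-4B-8}\le\rho\le2^{B-8}.$$

Until the round is interrupted, any two of its evaluated points satisfy

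$$|V(z')-\ell(z';z)|\le\chi\|z'-z\|^2.\tag{3.3}$$

Statements about steps are understood to hold until such an interruption. By (2.4), every nearly feasible point has $V\le2^{-17B}\le\rho$.

**Lemma 3.3** *If $t=V(z)\le\rho$ and $z$ is not blocked, then $\|z^s-z\|\le2t$, $V(z^s)\le t/16$, and*

$$\Phi(z^s)\le\Phi(z),\qquad\|z^s-z\|+\psi(V(z^s))\le\psi(V(z)).\tag{3.4}$$

*Restoration from any $z$ with $V(z)\le\rho$ takes at most $6B$ steps, and its final point satisfies (3.4) in place of $z^s$.*

**Proof.** The radius in (2.7) is at most $2t$. By (3.3) and (2.6),

$$V(z^s)\le\kappa(t)/32+4\chi t^2\le\kappa(t)/16\le t/16.$$

Hence $\Phi(z^s)-\Phi(z)\le2t-\frac{15}2t\le0$. Also $\psi(V(z^s))\le2V(z^s)\le\kappa(t)/8$, which gives the second inequality in (3.4).

Both inequalities telescope. After $6B$ steps we would have $V\le2^{-23B}$, which implies near feasibility by (2.4). $\square$

**Lemma 3.4** *In Step 2, $V(z_k)\le\rho$, $V(z_k^s)\le\rho/16$, $\|z_{k+1}-z_k^s\|\le3\rho$, and*

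$$\Phi(z_{k+1})\le\Phi(z_k^s)-\|z_{k+1}-z_k^s\|^2/(2\rho).\tag{3.5}$$

*A successful round decreases $\theta(p)$ by at least $B\rho/256$.*

**Proof.** Suppose that $V(z_k)\le\rho$, as is true for $k=0$. Lemma 3.3 gives $V(z_k^s)\le\rho/16$. With $s=z_{k+1}-z_k^s$, strong convexity of (2.8) yields

$$\rho e^Ts+\|s\|^2+8\rho\,\ell(z_{k+1};z_k^s)\le8\rho V(z_k^s).$$

Inequality (3.5) follows from (3.3) and $8\rho\chi=1/32$. It implies

$$0\le8V(z_{k+1})\le\rho/2+\|s\|-\|s\|^2/(2\rho)\le\rho.$$

Thus $V(z_{k+1})\le\rho$ and $\|s\|\le3\rho$.

In a successful round, each of the $B$ predictor steps decreases $\Phi$ by at least $\rho/128$, and no steering step increases it. So $\theta(p)$ decreases by at least $B\rho/128-8\cdot2^{-17B}\ge B\rho/256$. $\square$

**Lemma 3.5** *In Step 4, $\|\hat z-z_k^s\|\le\rho/4$, $V(\hat z)\le\rho$, $\Phi(\hat z)\le\Phi(p)$, and*

$$Q(\hat z;\hat z,a)-\min_{z'}Q(z';\hat z,a)\le2^{-18B}\rho^2.\tag{3.6}$$

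**Proof.** Write $Q_j=Q(\cdot\,;\hat z_j,a)$ and $\delta_j=\|\hat z_{j+1}-\hat z_j\|$. By strong convexity, each of

$$Q_j(\hat z_{j+2})-Q_j(\hat z_{j+1})\quad\text{and}\quad Q_{j+1}(\hat z_{j+1})-Q_{j+1}(\hat z_{j+2})$$

is at least $\frac12\delta_{j+1}^2$. The quadratic terms cancel in their sum, which by (3.3) is at most

$$8\rho\chi\big[(\delta_j+\delta_{j+1})^2+\delta_{j+1}^2+\delta_j^2\big]\le\tfrac3{32}(\delta_j^2+\delta_{j+1}^2).$$

It follows that $\delta_{j+1}\le\delta_j/2$ and that the second difference is at most $\delta_j^2/4$. Since $\delta_0<\rho/8$, this proves the distance bound and, with $j=9B-1$, inequality (3.6).

Strong convexity and (3.3) also give $Q_{j+1}(\hat z_{j+1})\le Q_j(\hat z_j)$. Therefore

$$\tfrac12\|\hat z-a\|^2+8\rho V(\hat z)\le\tfrac12\rho^2+8\rho V(z_k^s)\le\rho^2.$$

This bounds $V(\hat z)$. Expanding the square with $a=z_k^s-\rho e$ gives $\Phi(\hat z)\le\Phi(z_k^s)\le\Phi(p)$. $\square$

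We next show that cuts do not discard good weights.

**Lemma 3.6** *If $\chi\ge\chi_*$, every cut contains $U_*$.*

**Proof.** For a curvature cut this follows from (3.1).

Consider an exactness cut, with $t=V(q)\le2^{-10B}$. If some $z'\in Z$ had $\|z'-q\|\le t$, then (2.5) would give

$$\ell(z';q)\le2^{4B}t^2=2^{4B}\sqrt{t\rho}\,\kappa(t)\le\kappa(t)/32,$$

and $q$ would not be blocked. So $\operatorname{dist}(q,Z)>t$. As $\nu(q)\le2^{-7B}$, inequality (3.2) applies. For $u'\in U_*$ we obtain

$$\|h\|_{u'}\ge V_{u'}(q)\ge\operatorname{dist}(q,Z)>t=\|h\|_u.\qquad\square$$

The following lemma is the core of the argument. Unless excess curvature is observed, blocking at one scale forces blocking at arbitrarily small scales. The term $\kappa$ in (2.7) absorbs the errors made in passing from one scale to the next.

**Lemma 3.7** *Step 5 finds a cut after $O(B^2)$ restorations.*

**Proof.** Until a cut is found, every blocked point has violation $t>2^{-10B}$. Such a point is not nearly feasible, and every nearly feasible $b$ satisfies

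$$V(b)\le2^{-17B}\le\kappa(t)/64.\tag{3.7}$$

The chain has $O(B)$ members, all with $V\le\rho$, and consecutive members are at most $3\rho$ apart. Restoration succeeds from its first member and fails from its last. So an initial pair $(b,q)$ exists.

For the current pair write

$$D=\|b-q\|,\quad t=V(q),\quad\kappa=\kappa(t),\quad S=D+\psi(t),\quad E=D-t-\tfrac78\kappa.$$

By Lemma 3.3, initially $t\le\rho$ and $S\le2\rho+3\rho+2\rho=7\rho$. We show below that both bounds persist.

First, $E>0$. Otherwise $b$ would be feasible for (2.7) at $q$, and

$$\ell(b;q)\le V(b)+4\chi t^2\le\kappa/32$$

by (3.3), (3.7) and (2.6). This is impossible, since $q$ is blocked.

Now let $o=\frac12(b+q)$. Convexity of $\ell(\cdot\,;o)$, together with (3.3) and (3.7), gives

$$V(o)\le\tfrac12\ell(b;o)+\tfrac12\ell(q;o)\le\tfrac12t+\tfrac1{128}\kappa+\tfrac14\chi D^2\le\rho.$$

So restoration from $o$ is defined and ends with $V\le\rho$. We have $\psi(t/2)=t/2+2^{-3/2}\kappa$, $\psi'\le\frac52$ and $2^{-3/2}+\frac5{256}<\frac38$. Hence

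$$\psi(V(o))\le\tfrac12t+\tfrac38\kappa+\tfrac58\chi D^2.\tag{3.8}$$

Primes will denote quantities for the next pair.

*Case 1: the restoration fails.* By (3.4), (3.8) and $\chi S\le7/256$,

$$S'\le\tfrac12D+\psi(V(o))\le\tfrac12S+\chi S^2\le\tfrac34S.$$

*Case 2: the restoration succeeds.* Then $q$ is unchanged and $D'\le\frac12D+\psi(V(o))$. Thus

$$E'\le\tfrac12E-\tfrac1{16}\kappa+\tfrac58\chi D^2.$$

Since $D\le E+2t$,

$$\tfrac58\chi D^2\le\tfrac54\chi E^2+5\chi t^2\le\tfrac14E+\tfrac5{256}\kappa.$$

It follows that

$$0<E'\le\tfrac34E-\tfrac1{32}\kappa,\tag{3.9}$$

and in particular $S'\le S$.

As $2^{-10B}<S\le7\rho$, Case 1 occurs $O(B)$ times. By (3.9) and (3.7), Case 2 requires $E>2^{-17B}$, and it reduces $E$ by a factor of at least $4/3$. It therefore occurs at most $O(B)$ times in succession. $\square$

**Theorem 3.8** *Under Assumption 3.1, every round ends successfully, with a cut, or by returning a point. The estimate $\chi$ never exceeds $2\chi_*$. The rounds that end with a cut use $O(mB^5)$ evaluations in total, and each other round uses $O(B)$.*

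**Proof.** While $\chi\le2^{4B}$, Lemmas 3.3–3.7 show that each round ends as stated. It uses $O(B^3)$ evaluations if it ends with a cut, and $O(B)$ otherwise.

By Grünbaum's theorem [13], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<2^{-0.66}$ of its volume. After $7BM$ cuts with the same $\chi$,

$$\operatorname{vol}U\le2^{(B+2)M-4.62BM}<2^{-3BM}=\operatorname{vol}U_*.$$

By Lemma 3.6, this cannot happen when $\chi\ge\chi_*$. Induction gives $\chi\le2\chi_*\le2^{4B}$ throughout. Thus $\chi$ takes at most $5B+1$ values, and there are $O(mB^2)$ cuts. $\square$

## 4 Evaluation complexity

We state the main result first. Its proof is completed in Section 4.2.

**Theorem 4.1** *Suppose that Assumption 2.1 holds and that an admissible pair exists. Then Algorithm 2 returns a point within distance $2^{-B}$ of an $\epsilon$-KKT point of (1.1). It uses*

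$$O\left(\inf_{(w,L)\ \mathrm{admissible}}\frac{L\,\big(\phi_w(x_0)-f_{\rm low}\big)}{\epsilon^2}+mB^6\right)$$

*evaluations.*

### 4.1 Analysis from a nearly feasible point

The stopping test is sound even if the weights in use at that moment are not good ones.

**Lemma 4.2** *Under Assumption 3.1, a point $\hat x$ returned by Algorithm 1 lies within $2^{-B}$ of an $\epsilon$-KKT point. Moreover, $c(\hat x)\ge-2^{-B}$ and $f(\hat x)\le f(x_0)+2^{-B}\epsilon$.*

**Proof.** Write $Q=Q(\cdot\,;\hat z,a)$ and $t=V(\hat z)\le\rho$. Since $\hat z$ is not blocked and $\|\hat z-a\|\le\frac54\rho$,

$$Q(\hat z^s)-Q(\hat z)\le\tfrac52\rho t+2t^2-\tfrac{31}4\rho t\le-3\rho t.$$

So $t\le2^{-18B}\rho$ by (3.6). Then (2.4) and (3.2) give

$$\nu(\hat z)\le2^{-14B},\qquad\operatorname{dist}(\hat z,Z)\le2^{-12B}\rho.\tag{4.1}$$

Lemmas 3.4 and 3.5 give $\theta(\hat z)\le f(x_0)/\epsilon+8\cdot2^{-17B}$. Together with (4.1), this proves the last two claims.

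Let $\Gamma=8\rho\,2^{4B}+\frac32\le2^{5B}$, and define

$$H(z)=(\hat z-a)^T(z-\hat z)+\Gamma\|z-\hat z\|^2.$$

For $z\in Z$, (2.5) gives $\ell(z;\hat z)\le2^{4B}\|z-\hat z\|^2$. Hence, by (3.6),

$$H(z)\ge Q(z)-Q(\hat z)+\|z-\hat z\|^2\ge\|z-\hat z\|^2-2^{-18B}\rho^2.$$

Let $\bar z=(\bar x,\bar\theta)$ minimize $H$ over $Z$. Comparison with a nearest point of $Z$ to $\hat z$ gives $H(\bar z)\le2^{1-12B}\rho^2$. Therefore

$$\|\bar z-\hat z\|\le2^{1-6B}\rho\le2^{-B}.$$

Now

$$\nabla H(\bar z)=\rho e+(\hat z-z_k^s)+2\Gamma(\bar z-\hat z),$$

and each of the last two terms has norm at most $\rho/4$. Writing $\nabla H(\bar z)=(h_x,h_\theta)$, we obtain $\|h_x\|\le\rho/2\le h_\theta$.

As $h_\theta>0$, minimality forces $\bar\theta=f(\bar x)/\epsilon$. Thus $\bar x$ minimizes $F(x)=H(x,f(x)/\epsilon)$ over $\Omega_0$. The function $F$ is locally Lipschitz, and $\operatorname{dist}(x,\Omega_0)\le v_w(x;0)/\epsilon$ near $\bar x$. So $\bar x$ is a local minimizer of $F+\lambda v_w(\cdot\,;0)$ for large $\lambda$ [5, Proposition 2.4.3].

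The first-order condition for this function provides $y'$ with

$$h_x+h_\theta g(\bar x)/\epsilon=J(\bar x)^Ty',\qquad\min[c(\bar x),y']=0.$$

Then $y=\epsilon y'/h_\theta$ satisfies (1.2). $\square$

**Lemma 4.3** *Under Assumption 3.1, every anchor satisfies $\theta(p)\ge\inf_{\Omega_0}f/\epsilon-2^{-17B}$. For any $D\ge0$, Algorithm 1 uses*

$$O\big((L/\epsilon+2^{-B})D+mB^5\big)$$

*evaluations before it returns or $\theta(p)$ falls more than $D$ below its initial value.*

**Proof.** By (3.2) and (2.4), every anchor lies within $2^{-17B}$ of $Z$. This gives the first claim.

By Lemma 3.4 and Theorem 3.8, each successful round decreases $\theta(p)$ by at least $B/(2^{17}\chi_*)$. So at most $1+2^{17}\chi_*D/B$ of the rounds concerned are successful. Theorem 3.8 bounds their cost and that of all other rounds. $\square$

### 4.2 Analysis from an arbitrary point

**Proof of Theorem 4.1.** Algorithm 2 does not depend on $(w,L)$. It therefore suffices to prove the bound for one fixed admissible pair, and we may suppose that $L\le2^{3B+2}\epsilon$. Put

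$$G=\frac{\phi_w(x_0)-f_{\rm low}}\epsilon=\frac{f(x_0)-f_{\rm low}}\epsilon+\frac{w^Td}\epsilon\le2^{3B+1}.$$

Both summands are nonnegative.

*Step 1: problem (2.9) satisfies Assumption 3.1 with $100B$ and the same $L$.* Give its three groups of constraints the weights $w$, $4\epsilon$ and $\epsilon+w^Td/A$. These are at most $2^{100B}\epsilon$. As $r$ enters linearly, (2.1) and (2.2) still hold.

Suppose that $(x,r)$ violates no constraint by more than $2^{-100B}$. Let $\bar r$ be the projection of $r$ onto $[0,A]$, and put $s=\bar r/A$. Since $\|d\|_\infty/A\le2^{5B}$, we have $c(x)+sd\ge-2^{-B}$. Moreover,

$$v_w(x;s)\le w^T[c(x)+(r/A)d]^-+(w^Td/A)[A-r]^-.$$

Take $\bar x$ from (2.3). Then $(\bar x,\bar r)$ is feasible for (2.9) and satisfies both inequalities of (2.3) for that problem.

*Step 2: if $A\ge G$, every $\epsilon$-KKT point $(\bar x,\bar r)$ of (2.9) has $\bar r=0$.* Suppose that $\bar r>0$, and reduce it by a small $\tau>0$. This gives $\bar x$ a weighted violation of at most $\tau w^Td/A\le\epsilon\tau$. By (2.3), there is a feasible point $(x',\bar r-\tau)$ with

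$$\|x'-\bar x\|\le\tau,\qquad f(x')\le f(\bar x)+\epsilon\tau.$$

The objective of (2.9) thus decreases by at least $3\epsilon\tau$ within distance $\sqrt2\,\tau$. But (1.2) limits such a decrease to $\sqrt2\,\epsilon\tau+o(\tau)$, a contradiction.

*Step 3: the first stage of Algorithm 2.* Let $A\ge G$. By Lemma 4.3, $\theta(p)$ falls by at most $G+5A\le8A$. So the run is not abandoned, and it returns a point. Lemma 4.2 and Step 2 give $|\hat r|\le2^{-100B}$ and

$$c(\hat x)\ge-2^{-100B}(1+2^{5B})\ge-2^{-80B}.$$

Hence the loop ends with $A\le\max\{2G,2^{-4B}\}$, after $O(B)$ runs. Apply Lemma 4.3 with $D=8A$ to each run and sum the geometric series. Since $2^{-4B}L/\epsilon\le1$, the total is $O(LG/\epsilon+mB^6)$.

*Step 4: the second stage.* Assumption 3.1 holds at $\hat x$ with $4B$ in place of $B$. For the final $A$, Lemma 4.2 gives $\hat r\ge-2^{-100B}$ and

$$f(\hat x)+4\epsilon\hat r\le f(x_0)+4\epsilon A+2^{-100B}\epsilon.$$

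Thus $f(\hat x)\le f(x_0)+5\epsilon A$. Since $\Omega_0\subseteq\Omega_1$, the anchors of this stage fall by at most $G+6A$. By Lemma 4.3 the stage returns after $O(LG/\epsilon+mB^5)$ evaluations, and Lemma 4.2 gives the required property of its output. $\square$

### 4.3 Matrix weights

For $W\succeq0$, put $\|h\|_W=(h^TWh)^{1/2}$ and $v_W(x)=\min_{h\ge0}\|c(x)-h\|_W$. For a feasible start, call $(W,L)$ admissible if $W\preceq4^B\epsilon^2I$ and (2.2)–(2.3) hold with $\|R_c\|_W$ and $v_W$ in place of the weighted sums.

**Theorem 4.4** *Suppose that Assumption 2.1 holds and that $x_0$ is feasible. In Algorithm 1, let $u$ range over the symmetric $M\times M$ matrices in*

$$U_0=\{u:2^{-6B}I\preceq u\preceq2^{3B}I\},$$

*set $\|h\|_u=(h^Tuh)^{1/2}$, and double $\chi$ after $7BM(M+1)$ cuts. For every admissible $(W,L)$, the method returns a point within $2^{-B}$ of an $\epsilon$-KKT point after*

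$$O\big(L(f(x_0)-f_{\rm low})\epsilon^{-2}+m^2B^5\big)$$

*evaluations.*

**Proof.** The subproblems remain convex and (2.4)–(2.5) still hold. The cuts are half-spaces because $\|h\|_u^2$ is linear in $u$. Only Lemma 3.2 and the volume count need to be changed. Take

$$u_*=\operatorname{diag}(2,8W/\epsilon^2),\qquad U_*=u_*+\{E:2^{-6B}I\preceq E\preceq2^{1-6B}I\}\subset U_0.$$

The inequality $\alpha+2\beta\le(2\alpha^2+8\beta^2)^{1/2}$ gives (3.2) as before. Inequality (3.1) holds with $\chi_*=\sqrt2L/\epsilon+2^{1-B}$, and we may again suppose that $2\chi_*\le2^{4B}$.

The set $U_*$ is a homothetic copy of $U_0$ with ratio at least $2^{-9B}$, in dimension $M(M+1)/2$. Since $14\times0.66>9$, the volume argument of Theorem 3.8 applies. There are now $O(m^2B^2)$ cuts. Lemmas 4.2 and 4.3, with $m^2$ in place of $m$ and $D=(f(x_0)-f_{\rm low})/\epsilon+2^{-17B}$, complete the proof. $\square$

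## 5 Lower bounds

The first term in Theorem 4.1 is necessary even without constraints. Carmon, Duchi, Hinder and Sidford [3] show that, in sufficiently high dimension, every randomized method needs $\Omega(L\Delta\epsilon^{-2})$ evaluations to find a point with $\|g\|\le\epsilon$, for some $f$ with $L$-Lipschitz gradient and gap $\Delta$.

We now address the second term and the role of the sets $\Omega_s$. A method *solves* a family of problems if, on each member, it returns a point within $2^{-B}$ of an $\epsilon$-KKT point with probability at least $\frac12$. It may be randomized and may use derivatives of every order.

**Theorem 5.1** *Let $k\ge1$, $m=4k+1$ and $\epsilon=\frac12$. There are two families of $C^\infty$ problems that satisfy Assumption 2.1 with $B=O(\log m)$ and have the following properties.*

*(i) In the first family, $x_0$ is feasible and some admissible pair has $L(f(x_0)-f_{\rm low})\epsilon^{-2}=O(1)$. Solving the family requires at least $(k-1)/\log_23$ evaluations.*

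*(ii) In the second family, $x_0$ is infeasible. Some $w$ satisfies (2.2) with $L=0$, and (2.3) for $s=0$ and all $x$. Given $w$, one evaluation and one linear program yield the solution. Without $w$, solving the family requires at least $2^{k-1}-1$ evaluations.*

**Proof.** Fix $C^\infty$ functions $\sigma$ and $\gamma$ on $\mathbb R$ such that

- $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $0\le\sigma'\le2$;
- $\gamma(0)=1$ and $\gamma=0$ on $[1,\infty)$.

Let $\alpha=1/(k+1)$. Put $q_j(t)=\alpha\sigma(t-j)$ for the first family and $q_j\equiv\alpha$ for the second.

The problems are indexed by $\xi\in\{\pm1\}^k$. The variables are $x=(t,\zeta)\in\mathbb R\times\mathbb R^k$, the objective is $-t$, and $x_0=0$. For $1\le j\le k$ and $\omega=\pm1$, define

$$\beta(x)=\gamma\Big(\alpha^{-2}\sum_i(\zeta_i-\xi_iq_i(t))^2\Big),\qquad h_{j,\omega}(x)=\zeta_j-\omega q_j(t)+(\omega-\xi_j)\beta(x)q_j(t).$$

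The constraints are $k+1-t\ge0$ and $\pm h_{j,\omega}\ge0$. Their Hessians have norm $O(1/\alpha)$. So Assumption 2.1 holds for some $B=O(\log m)$, which we take large enough that $2^{-B}<\alpha$.

Since $h_{j,\xi_j}=\zeta_j-\xi_jq_j(t)$, the feasible set is the curve

$$\zeta_j=\xi_jq_j(t)\quad(1\le j\le k),\qquad t\le k+1.$$

Its tangent $(1,\xi_1q_1',\dots,\xi_kq_k')$ has norm at most $\sqrt2$ and is orthogonal to every $\nabla h_{j,\omega}$. The residual in (1.2) is therefore at least $1/\sqrt2$ when $t<k+1$. The only $\epsilon$-KKT point is $(k+1,\alpha\xi)$, so any output is correct for at most one $\xi$.

Give weight 2 to the bound on $t$, weight 1 to $\pm h_{j,\xi_j}$, and weight 0 to the other constraints. Then (2.3) holds for $s=0$ with

$$\bar x=\big(\min\{t,k+1\},\ \xi_1q_1(t),\dots,\xi_kq_k(t)\big).$$

In the first family, $x_0$ is feasible, the gap is $1/\alpha$, and (2.2) holds with $L=2\alpha\max|\sigma''|$. In the second, $L=0$ and $\phi_w$ is convex and piecewise linear, with unique minimizer $(k+1,\alpha\xi)$.

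By averaging over the random choices of the method, it suffices to consider a deterministic method that uses at most $N$ evaluations and succeeds for at least $2^{k-1}$ vectors $\xi$. Set $\operatorname{sign}0=1$.

(i) At a query $(t,\zeta)$, let $j$ be the number of indices $i\in\{1,\dots,k\}$ with $t\ge i+1$. If $\operatorname{sign}\zeta_i\ne\xi_i$ for some $i\le j$, then $\beta$ and all its derivatives vanish there, and the answer does not depend on $\xi$. Otherwise the answer is determined by the query and, if $j<k$, by $\xi_{j+1}$, because $q_i$ vanishes near $t$ for $i\ge j+2$. Each query thus has at most three possible answers, so $3^N\ge2^{k-1}$.

(ii) Now the answer does not depend on $\xi$ unless $\operatorname{sign}\zeta=\xi$. Consider the run that always receives this uninformative answer. The method can succeed only if $\xi$ is the sign vector of one of the $N$ queries of that run, or of its output. Hence $N+1\ge2^{k-1}$. $\square$

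## 6 Conclusions

We have bounded the cost of not knowing the weights of an exact penalty function. When a local error bound connects the starting point to the feasible set, the best weights in hindsight can be matched at an additive cost. That cost is linear in the number of constraints, up to a power of the logarithmic size bound $B$, and the linear dependence is necessary. Without such a connection the cost can be exponential, for filter methods as for all others.

The results concern evaluation counts. The constants are large and we make no claim about practical performance. Centroids require no evaluations but are expensive to compute, and the ellipsoid method may be used instead at the price of a further factor $m$ in the additive term of Theorem 4.1. We have not determined the best power of $B$, nor whether second-order methods admit a similar guarantee.

## References

[1] R. H. Byrd, G. Lopez-Calva, and J. Nocedal, *A line search exact penalty method using steering rules*, Math. Program., 133 (2012), pp. 39–73.

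[2] R. H. Byrd, J. Nocedal, and R. A. Waltz, *Steering exact penalty methods for nonlinear programming*, Optim. Methods Softw., 23 (2008), pp. 197–213.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] F. E. Curtis and J. Nocedal, *Flexible penalty functions for nonlinear constrained optimization*, IMA J. Numer. Anal., 28 (2008), pp. 749–769.

[7] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

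[8] P. Deuflhard, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*, Springer, Berlin, 2004.

[9] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

[10] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity*, arXiv:1709.03384.

[11] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[12] N. I. M. Gould, Y. Loh, and D. P. Robinson, *A filter method with unified step computation for nonlinear optimization*, Preprint RAL-P-2013-008, Rutherford Appleton Laboratory, 2013.

[13] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

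[14] X. Jiang, C. He, J. Li, M. Hong, and S. Zhang, *LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates*, arXiv:2612.12556, 2026.

[15] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, in Advances in Neural Information Processing Systems 36, 2023.

[16] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), pp. 286–290.

[17] M. J. D. Powell, *A fast algorithm for nonlinearly constrained optimization calculations*, in Numerical Analysis, Lecture Notes in Math. 630, Springer, Berlin, 1978, pp. 144–157.

[18] S. M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.
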